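# Sharp Limits of Spectral Enhancement in High-Dimensional Regularized Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral enhanced discriminant analysis (SEDA) modifies regularized linear discriminant analysis (RLDA) by reweighting a few extreme sample eigenvectors. We determine how much this can gain for Gaussian classes when $p/n\to y$. For $y<1$, any reweighting of the $o(n)$ smallest sample eigenvalues, even by an oracle, retains at least a fraction $y$ of the loss of RLDA. No spiked model is needed, and the constant is sharp. This gives the exact best error compatible with a given error of tuned RLDA. We also derive the limiting error of SEDA in the generalized spiked model and show that the previously stated limit is incorrect. Finally, we bound the gain from adjusting both ends of the spectrum. For strong signals, SEDA multiplies the squared class separation of tuned RLDA by at most an absolute constant. Relaxing its sign constraints raises the largest factor to exact order $\sqrt{1+y}$ with nonnegative weights, and $1+y$ with signed weights.

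## 1 Introduction

Linear discriminant analysis requires an inverse covariance matrix, which is poorly estimated when the dimension is comparable to the sample size. The standard remedy is a ridge penalty (Friedman, 1989).

Specifically, consider two equally likely classes $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^p$, with independent samples of sizes $n_1,n_2$ and $n=n_1+n_2$. Let $S_n$ be the pooled sample covariance matrix, and put
$$d_0=\mu_1-\mu_2,\qquad d=\bar x_1-\bar x_2,\qquad \mu=\Sigma^{-1/2}d_0 .$$
With the best sign and intercept, the linear rule in direction $w$ has misclassification rate $\Phi(-\sqrt{J(w)}/2)$, where
$$J(w)=\frac{(w^Td_0)^2}{w^T\Sigma w}\le\|\mu\|^2 .$$
The Bayes rule attains equality, so we call $\|\mu\|^2-J(w)$ the *loss* of $w$. RLDA uses $w_\lambda=(S_n+\lambda I)^{-1}d$.

The limiting error of RLDA was obtained by Dobriban and Wager (2018) and Wang and Jiang (2018). Zhang, Pu, Yan and Hu (2025) expressed it through two spectral measures and observed that RLDA suffers when the signal lies along small eigenvalues of $\Sigma$. They proposed SEDA, whose direction is
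$$\Big(S_n+\lambda I-\lambda\sum_j\ell_ju_ju_j^T\Big)^{-1}d. \tag{1}$$
The sum runs over the spiked sample eigenvectors, with $\ell_j\le0$ for large spikes and $0\le\ell_j<1$ for small ones. Their Theorem 2 states that SEDA behaves like RLDA on a population whose spikes have been moved. It would follow that a signal along a small spike can be classified almost at the Bayes rate. We ask how much enhancement can actually gain.

The closest earlier work evaluates or optimizes a rule for a given structure. Sifaou, Kammoun and Alouini (2020) and Li et al. (2025) optimize spike weights when all other eigenvalues are equal. Serdobolskii (2008) studies mixtures of ridge rules. Lolas (2020) treats general spectral filters with a random isotropic mean, which puts no signal on individual spikes. Optimal filters for regression are studied by Lecoiu, Mukherjee and Sur (2026) and Stark, Köstenberger and Dörnemann (2026); see also Lu, Goodhill and Hu (2026).

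Comparisons valid across structures are known in regression, where principal component regression is never much worse than ridge (Dhillon et al., 2013; Kim et al., 2026). We need an inequality of the opposite kind, saying that a modification is never much better. To our knowledge, none is available for spectral enhancement. Our contributions are as follows.

- We prove that enhancing small eigenvalues retains at least a fraction $y$ of the loss of RLDA, for every structure and every penalty. Examples show that this bound, and the resulting bound on the error, are sharp.
- We derive the limit of SEDA for an arbitrary bulk spectrum. It can be close to $1/2$ where the formula of Zhang et al. is close to $0$.
- We find the order of the largest gain under three constraints on the weights of large spikes. The constraint used by SEDA is the only one of the three that keeps the gain bounded as $y$ grows.

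**Paper Organization.** Section 2 gives the lower bound for small eigenvalues. Section 3 treats the spiked model: the limit of SEDA, the sharpness of the lower bound, and the large spikes. Section 4 concludes. Proofs are in the Appendix.

**Notation.** The eigenpairs of $\Sigma$ and $S_n$ are $(s_i,v_i)$ and $(a_i,u_i)$, in decreasing order. The unit mass at $s$ is $\delta_s$. Limits of random quantities are in probability.

## 2 Structural limit of small-eigenvalue enhancement

Following Zhang et al., we describe the structure by
$$H_n=\frac1p\sum_i\delta_{s_i},\qquad G_n=\frac1{\|\mu\|^2}\sum_i\langle\mu,v_i\rangle^2\delta_{s_i}.$$

**Assumption 1.** $p/n_i\to y_i\in(0,\infty)$ for $i=1,2$, and $p/n\to y\ne1$.

**Assumption 2.** The spectrum of $\Sigma$ lies in $[1/M,M]$ for a fixed $M$. Moreover, $H_n\Rightarrow H$, $G_n\Rightarrow G$ and $\|\mu\|\to\Delta\in(0,\infty)$.

*Remark.* None of the limiting bounds below depends on $M$.

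Put $D=\Delta^2G$, $\tau=y_1+y_2$ and $\nu=\tau/y$. Balanced classes have $\nu=4$. Define
$$\psi(a)=a-y\int\frac{as}{s-a}\,dH(s),\qquad \Gamma(a,b)=y\int\frac{s^2}{(s-a)(s-b)}\,dH(s),$$
so that
$$\psi(a)-\psi(b)=(a-b)\{1-\Gamma(a,b)\},\qquad \psi'(a)=1-\Gamma(a,a). \tag{2}$$
For $\kappa>0$, let
$$t(s)=\frac{s}{s+\kappa},\qquad g=y\int t\,dH,\qquad \gamma=y\int t^2\,dH .$$
Call $\kappa$ *admissible* if $g<1$. The relation $\lambda=\kappa(1-g)=-\psi(-\kappa)$ is a bijection between admissible $\kappa$ and penalties $\lambda>0$. In this notation, the known limit for RLDA is
$$J(w_\lambda)\to J_{\rm R}(\lambda)=\frac{(1-\gamma)\big(\int t\,dD\big)^2}{\int t^2\,dD+\nu\gamma}. \tag{3}$$
Our benchmark is tuned RLDA, with value $J_{\rm R}=\sup_{\lambda>0}J_{\rm R}(\lambda)$.

Every change to the $r$ smallest eigenvalues of $S_n+\lambda I$ gives a direction in
$$V_\lambda=\operatorname{span}\{w_\lambda,u_{p-r+1},\dots,u_p\}.$$

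**Theorem 1 (Lower bound for small-eigenvalue enhancement).** *Under Assumptions 1–2, let $y<1$ and $r=o(n)$. For every $\varepsilon>0$, with probability tending to one,*
$$\|\mu\|^2-J(w)\ \ge\ y\,\big\{\|\mu\|^2-J(w_\lambda)\big\}-\varepsilon$$
*simultaneously for all $\lambda>0$ and all nonzero $w\in V_\lambda$.*

*Remark.* The penalty and the weights may depend on the data and on the true parameters. The small eigenvalues need not be separated from one another or from the bulk.

**Corollary 1 (Best error given the error of tuned RLDA).** *Under the conditions of Theorem 1,*
$$\sup_{\lambda>0}\ \sup_{w\in V_\lambda}J(w)\le E(J_{\rm R})+o_P(1),\qquad E(J)=yJ+\frac{J+\sqrt{J^2+4\tau(1-y)J}}2 .$$
*Suppose that the classes are balanced and tuned RLDA has limiting error $\Phi(-z)$. Then every such enhancement has error at least $\Phi(-h(z))-o_P(1)$, where*
$$h(z)=\begin{cases}(1+z)\sqrt{z/2},&0\le z\le1,\\ \sqrt2\,z,&z\ge1.\end{cases}$$

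*Remark.* Example 2 below shows that $E(J)$ cannot be lowered for any $y_1,y_2,J$. Hence $h(z)$ cannot be lowered for any $z$. An RLDA error of 20% can at best become about 11.6%, and an error of 10% about 3.5%. Numerically, the maximum of $\Phi(h(z))-\Phi(z)$ is about $0.085$.

## 3 Spectral enhancement in the spiked model

**Assumption 3 (Generalized spiked model).** The sets $\mathbb L$ and $\mathbb S$ index fixed numbers of the largest and smallest eigenvalues. These spikes are fixed and distinct, lie respectively above and below $\operatorname{supp}H$, and satisfy $\Gamma(s_j,s_j)<1$. The maximal distance from the other eigenvalues to $\operatorname{supp}H$ tends to zero.

Since $\Gamma(s,s)\ge y$ for positive $s$ below the support, small spikes exist only when $y<1$.

For real multipliers $k=(k_j)_{j\in\mathbb L\cup\mathbb S}$, consider
$$w_{\lambda,k}=w_\lambda+\sum_j(k_j-1)u_ju_j^Tw_\lambda .$$
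Write $\psi_j=\psi(s_j)$, which is the limit of $a_j$. The SEDA direction (1) equals $w_{\lambda,k}+o_P(1)$ with
$$k_j=\frac{\psi_j+\lambda}{\psi_j+\lambda(1-\ell_j)}. \tag{4}$$
In particular, SEDA has $0<k_j\le1$ on $\mathbb L$.

### 3.1 Asymptotic misclassification rate

Put
$$D_j=D(\{s_j\}),\qquad b_j=\frac{s_j}{\psi_j+\lambda},\qquad m_j=1+(k_j-1)\frac{\lambda s_j}{\kappa\psi_j},$$
and
$$A=\int t\,dD+\sum_jD_j\psi'(s_j)\,b_j(m_j-1),$$
$$B=\frac{\int t^2dD+\nu\gamma}{1-\gamma}+\sum_jD_j\psi'(s_j)\,b_j^2(m_j^2-1).$$

**Theorem 2 (Asymptotic misclassification rate of SEDA).** *Under Assumptions 1–3, for fixed $\lambda$ and $k$,*
$$J(w_{\lambda,k})\to J(\lambda,k):=A^2/B.$$
*With $k$ given by (4), the misclassification rate of SEDA, centered at $(\bar x_1+\bar x_2)/2$, converges to*
$$\frac12\sum_{i=1}^2\Phi\left(-\frac{A+(-1)^i(y_1-y_2)\int t\,dH}{2\sqrt B}\right).$$

This differs from Theorem 2 of Zhang et al., and the difference can be as large as that between perfect classification and guessing.

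**Example 1.** Let $n_1=n_2$, $y<1$, $\Sigma=\operatorname{diag}(1,\dots,1,s)$ with $0<s<1-\sqrt y$, and $\mu=\Delta v_p$. Let $\ell_p\uparrow1$ and then $\lambda\to\infty$ in the two limit formulas.

The formula of Zhang et al. is (3) with $s$ replaced by $s\{1+\chi\ell_p/(1-\ell_p)\}$. Here $\chi\in(0,1)$ is the limit of $\langle u_p,v_p\rangle^2$. It therefore tends to the Bayes error $\Phi(-\Delta/2)$.

In Theorem 2 above, $t,\gamma,b_p\to0$ and $b_pm_p\to s^2/\psi(s)^2$. The error thus tends to
$$\Phi\left(-\frac\Delta2\sqrt{1-\frac{y}{(1-s)^2}}\right).$$
Choose $\Delta$ large and then $s$ close to $1-\sqrt y$. The first value is arbitrarily close to $0$, and the second is arbitrarily close to $1/2$.

*Remark.* The discrepancy arises in Lemma 7 of Zhang et al., which passes from convergence of fixed quadratic forms of $u_ju_j^T$ to convergence in operator norm. In Example 1, $u_pu_p^T$ has norm one, while its deterministic equivalent has norm tending to $\chi<1$ (Paul, 2007). Their results for RLDA do not use this step.

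### 3.2 Sharpness of the lower bound

For $y<1$, letting $\lambda\downarrow0$ in (3) shows that
$$\frac{(1-y)\Delta^4}{\Delta^2+\tau}\le J_{\rm R}\le\Delta^2 . \tag{5}$$
SEDA with a single small spike approaches equality in Theorem 1 throughout this range.

**Example 2.** Fix $J$ in the interval (5). For small $\epsilon$, take one spike $s_p=\epsilon^2$ and
$$H=(1-\epsilon)\delta_1+\epsilon\,\delta_{\epsilon^{-2}},\qquad D=J\delta_{\epsilon^{-2}}+(\Delta^2-J)\delta_{\epsilon^2}.$$

For $\kappa\ge\epsilon$ we have $t(\epsilon^2)/t(\epsilon^{-2})\le\epsilon$, so $J_{\rm R}(\lambda)\le(J+\epsilon\Delta^2)^2/J$. For $\kappa\le\epsilon$ we have $\gamma\ge y/(1+\epsilon)^2$, and Cauchy–Schwarz gives
$$J_{\rm R}(\lambda)\le\frac{(1-\gamma)\Delta^4}{\Delta^2+\nu\gamma}\le J+o(1).$$
At $\kappa=1/\epsilon$ we have $g,\gamma\to0$ and $J_{\rm R}(\lambda)\to J$. Hence $J_{\rm R}\to J$ as $\epsilon\to0$.

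Keep $\kappa=1/\epsilon$. Both $\psi'(s_p)$ and $\psi_p/s_p$ tend to $1-y$. As $\ell_p$ runs over $[0,1)$, the product $b_pm_p$ runs from $o(1)$ to $(1-y)^{-2}+o(1)$. Choose $\ell_p$ so that $b_pm_p=1$. Then $A$ and $B$ both tend to $J+(1-y)(\Delta^2-J)$, and
$$\Delta^2-J(\lambda,k)\to y(\Delta^2-J).$$
If $\Delta$ is chosen so that $J$ is the left endpoint of (5), then $J(\lambda,k)\to E(J)$.

### 3.3 Weights of the large spikes

We now adjust both ends of the spectrum and allow $p>n$. Put $\bar J=J_{\rm R}+\sqrt{\nu J_{\rm R}}$, which is asymptotic to $J_{\rm R}$ for strong signals.

**Theorem 3 (Largest gain over tuned RLDA).** *There is an absolute constant $C$ such that, under Assumptions 1–3, the following hold for every $\lambda>0$ and arbitrary multipliers on $\mathbb S$.*

1. *If $0\le k_j\le1$ on $\mathbb L$, as in SEDA, then $J(\lambda,k)\le7J_{\rm R}+3\sqrt{\nu J_{\rm R}}$.*
2. *If $k_j\ge0$ on $\mathbb L$, then $J(\lambda,k)\le C\sqrt{1+y}\,\bar J$.*
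3. *For arbitrary real multipliers, $J(\lambda,k)\le C(1+y)\bar J$.*

*The number 7 cannot be replaced by a number below 2. For every $y_1,y_2$, bounds 2 and 3 are attained up to an absolute factor.*

*Remark.* For balanced classes, part 1 implies that SEDA is close to guessing whenever tuned RLDA is, uniformly in $y$. This fails once a large spike may be amplified. The proof gives a model in which $J_{\rm R}\le12y^{-1/4}$, while positive multipliers approach $J=y^{1/4}/2$. A related benefit of indefinite regularization for $p\gg n$ was found by Chang, Ahn and Jung (2021).

## 4 Conclusion

Moving a sample eigenvalue is much less effective than moving the corresponding population eigenvalue. At the lower end of the spectrum, it removes at most a fraction $1-y$ of the loss of RLDA, and this is exact. With both ends adjusted, SEDA gains at most a constant factor for strong signals. Larger gains require amplifying a large spike or giving it a negative weight.

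We have not determined the best constant in part 1 of Theorem 3, which lies between 2 and 7. The case in which a positive fraction of the eigenvalues is adjusted also remains open.

## Appendix

### Preliminaries

Let $N=n-2$. We may write $S_n=N^{-1}\sum_{l\le N}x_lx_l^T$ with independent $x_l\sim N(0,\Sigma)$, independent of the sample means. Fix $L>M(1+\sqrt y)^2$. With probability tending to one, the spectrum of $S_n$ lies in $[0,L]$, and it is bounded away from zero if $y<1$. We use three published results.

**(R1)** (Silverstein, 1995; Hachem et al., 2013, Theorem 1.1.) The spectral distribution of $S_n$ converges to a law $F$. Let $\omega(z)$ be minus the reciprocal of the companion Stieltjes transform. It preserves the upper half-plane and satisfies $\psi(\omega(z))=z$, $\omega(-\lambda)=-\kappa$, and $\omega(z)/z\to1$ at infinity. For $z\notin[0,\infty)$,
$$u^T\Big\{(S_n-z)^{-1}-\frac{\omega(z)}z\big(\Sigma-\omega(z)\big)^{-1}\Big\}v\to0$$
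in $L^2$, uniformly over deterministic unit vectors $u,v$.

**(R2)** (Silverstein and Choi, 1995.) The law $F$ has no positive atoms. For a spike $s_j$, the point $\psi_j$ lies outside $\operatorname{supp}F$, and $\omega$ extends analytically to it with $\omega(\psi_j)=s_j$. If $y<1$ and $x_-=\min\operatorname{supp}F$, then $\omega$ maps $[0,x_-)$ increasingly onto an interval $[0,s_*)$, with inverse $\psi$ and $s_*\le\min\operatorname{supp}H$.

**(R3)** (Bai and Silverstein, 1999; Bai and Yao, 2012.) Under Assumption 3, $a_j\to\psi_j$ for each spike. A sufficiently small fixed neighborhood of $\psi_j$ eventually contains no other sample eigenvalue.

Let $f_\lambda(x)=1/(x+\lambda)$, and let $\mathcal R$ be the linear span of these functions for $\lambda>0$. Its closure in $C^1[0,L]$ contains the constants and all powers of $f_1$, so $\mathcal R$ is dense.

Put $c(z)=\omega(z)/z$. By (R1), $1+N^{-1}\operatorname{tr}\Sigma(S_n-z)^{-1}\to c(z)$. Therefore
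$$c(z)=1+\int\frac{d\xi(x)}{x-z},$$
where $\xi\le MyF$ is the limit of $N^{-1}\sum_i(u_i^T\Sigma u_i)\delta_{a_i}$. Define
$$\tilde f(x)=f(x)-\int\frac{f(x)-f(x')}{x-x'}\,d\xi(x').$$
This map is continuous from $C^1$ to $C^0$. It sends $f_\lambda$ to $(\kappa/\lambda)f_\lambda$, so it maps $\mathcal R$ onto itself.

Let $K_s$ be the probability measure with Stieltjes transform $1/(s-\omega(z))$, and set
$$\pi_0=\int sK_s\,dD(s),\qquad \pi=\int s^2K_s\,d(D+\tau H)(s).$$
Evaluating this transform and its derivative at $-\lambda$ gives
$$\int sf_\lambda\,dK_s=t(s),\qquad\int(sf_\lambda)^2\,dK_s=\frac{t(s)^2}{1-\gamma}. \tag{6}$$

The next lemma uses a standard leave-one-out calculation. Lolas (2020) gives formulas of this type for an isotropic random mean.

**Lemma 1.** *For $f,\phi\in C^1[0,L]$,*
$$d_0^Tf(S_n)d\to\int\tilde f\,d\pi_0,\qquad d^Tf(S_n)\Sigma\phi(S_n)d\to\int\tilde f\tilde\phi\,d\pi .$$

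*Proof.* The vector $d-d_0\sim N(0,(n_1^{-1}+n_2^{-1})\Sigma)$ is independent of $S_n$. Hence (R1) yields
$$d_0^T(S_n-z)^{-1}d\to c(z)\int\frac{d\pi_0}{x-z},\qquad d^TS_n(S_n-z)^{-1}d\to\int\frac{d\pi}{x-z}.$$
This proves the first claim on $\mathcal R$. It also shows that $d\pi=x\,d\Pi_{dd}$, where $\Pi_{dd}$ is the limit of $\sum_i(u_i^Td)^2\delta_{a_i}$. In particular, $\pi$ and $\pi_0\le M\pi$ are supported in $[0,L]$.

Fix $\lambda_0,\lambda_1>0$. Write $R_i=f_{\lambda_i}(S_n)$, $c_i=c(-\lambda_i)$ and $e=\Sigma R_1d$. We claim that
$$e^TR_0d=c_0c_1\,d^TR_0S_nR_1d+o_P(1), \tag{7}$$
$$e^TR_0e=c_0c_1\,e^TR_0S_nR_1d+\frac{e^TR_1d}{c_1}\cdot\frac{\operatorname{tr}(\Sigma R_1\Sigma R_0)}N+o_P(1). \tag{8}$$

Condition on $d$, whose norm is bounded with probability tending to one. Each resolvent is an $O(N^{-1/2})$-Lipschitz function of the Gaussian data matrix, from Frobenius norm to operator norm. By the Gaussian Poincaré inequality, every scalar factor in (7)–(8) has variance $O(1/N)$. It thus suffices to compare expectations.

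By exchangeability, the explicit factor $S_n$ may then be replaced by $xx^T$, where $x=x_1$. Let $R_i^-$ be the resolvent with $x$ omitted, and put $\hat c_i=1+x^TR_i^-x/N$. Then $\hat c_i\ge1$, $\hat c_i\to c_i$ in every $L^q$, and
$$R_ix=\frac{R_i^-x}{\hat c_i},\qquad \hat c_0\,e^TR_0x=d^TR_1^-\Sigma R_0^-x-\frac{d^TR_1^-x}{\hat c_1}\cdot\frac{x^TR_1^-\Sigma R_0^-x}{N}.$$
The last quadratic form differs from $N^{-1}\operatorname{tr}(\Sigma R_1^-\Sigma R_0^-)$ by $o(1)$ in every $L^q$. The linear forms in $x$ have bounded moments.

Now multiply $d^TR_0x$ and $e^TR_0x$ by $x^TR_1d$ and integrate over $x$. This gives (7) and (8) with some resolvents replaced by $R_i^-$. Restoring $x$ changes the normalized trace by $O(1/N)$. It changes $R_i^-v$ by $O(N^{-1/2})$ in $L^q$ for every bounded $v$ independent of $x$. This proves (7)–(8).

Equation (7) is the second claim on $\mathcal R$. Both claims extend to $C^1$ by density. ∎

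We next record the effect of removing an atom from $K_s$. Let $s>0$ lie below or above $\operatorname{supp}H$, endpoints allowed, with $\Gamma(s,s)\le1$. Put
$$\sigma=\Gamma(s,s),\quad\eta=\Gamma(s,-\kappa),\quad\alpha=\frac{\sigma-\eta}{1-\eta},\quad\rho^2=1-\frac{(1-\sigma)(1-\gamma)}{(1-\eta)^2},\quad\beta=\frac\alpha\sigma .$$
Cauchy–Schwarz gives $\eta^2\le\sigma\gamma<1$. In each use below, $K_s$ has mass $\psi'(s)=1-\sigma$ at $\psi(s)$. By (2), $sf_\lambda(\psi(s))=t/(1-\eta)$. Subtracting this atom from (6) gives
$$\int_{x\ne\psi(s)}sf_\lambda\,dK_s=t\alpha,\qquad\int_{x\ne\psi(s)}(sf_\lambda)^2\,dK_s=\frac{t^2\rho^2}{1-\gamma}. \tag{9}$$

**Lemma 2.** *We have $\alpha^2/\sigma\le\rho^2\le1$. On the interval of such $s$ below the support, $\sigma\ge y$, and $\sigma,\beta,\alpha$ are nondecreasing with values in $[0,1]$.*

*Proof.* The bound $\rho^2\le1$ is immediate, and expansion gives
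$$(1-\eta)^2\Big(\rho^2-\frac{\alpha^2}\sigma\Big)=(1-\sigma)\Big(\gamma-\frac{\eta^2}\sigma\Big)\ge0 .$$
(This reflects the Pick property of the kernel $1/(1-\Gamma)$; see Agler and McCarthy, 2002.)

Below the support, $\sigma$ is increasing, $\sigma\ge y$ and $0<\eta\le\sigma$. Moreover,
$$1-\beta=\frac{\eta}{1-\eta}\cdot\frac{1-\sigma}{\sigma}\in[0,1].$$
Let $X=1/(v-s)$, where $v$ has law proportional to $v^2dH(v)/\{(v-s)(v+\kappa)\}$. Differentiation in $s$ gives
$$\frac{\eta'}\eta=\mathbb EX,\qquad\frac{\sigma'}\sigma=2\,\frac{\mathbb EX+(s+\kappa)\mathbb EX^2}{1+(s+\kappa)\mathbb EX}\ge2\,\mathbb EX .$$
Hence, in the interior of the interval,
$$\frac{d}{ds}\log(1-\beta)=\frac{\eta'/\eta}{1-\eta}-\frac{\sigma'/\sigma}{1-\sigma}\le0.$$
The endpoint follows by monotone convergence. Finally, $\alpha=\sigma\beta$. ∎

**Lemma 3.** *Let $t>0$ and $0\le\beta\le1$ be nondecreasing functions on $\operatorname{supp}D$, and let $a>0$. Then*
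$$\frac{(\int\beta t\,dD)^2}{\int\beta^2t^2dD+a}\le\frac{(\int t\,dD)^2}{\int t^2dD+a}.$$

*Proof.* Take expectations under the law proportional to $t\,dD$, and let $b=\mathbb E\beta\le1$. Chebyshev's association inequality gives $\mathbb E(\beta^2t)\ge\mathbb E\beta^2\,\mathbb Et\ge b^2\,\mathbb Et$. The left denominator is therefore at least $b^2$ times the right one. The left numerator is exactly $b^2$ times the right one. ∎

### Proof of Theorem 1

Let $O=[0,x_-]$ and $U=(u_{p-r+1},\dots,u_p)$. By (R2), $c(x)$ has a finite limit as $x\uparrow x_-$. Thus $\int(x-x_-)^{-1}d\xi<\infty$, and dominated convergence gives the same limit for $c(x_-+i\epsilon)$. We extend $c$ and $\omega$ to $x_-$ by these limits.

Stieltjes inversion now identifies $K_s$ on $O$. For $s>s_*$ it has no mass there. For $s\le s_*$ its restriction is $\psi'(s)\delta_{\psi(s)}$. At $s=s_*$ this follows from
$$K_{s_*}(\{x_-\})=\lim_{x\uparrow x_-}\frac{x_--x}{s_*-\omega(x)}=1-\Gamma(s_*,s_*).$$
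In particular $\Gamma(s_*,s_*)\le1$, so $H([0,s_*])=0$. Consequently,
$$d\pi_0=\omega^{-1}d\pi\ \text{ on }O,\qquad\pi(O^c)\ge\tau\int s^2dH>0. \tag{10}$$

The following lemma controls all the trailing eigenvectors at once.

**Lemma 4.** *There is a constant $C$ such that, for each $f\in\mathcal R$,*
$$\big\|U^T\{\Sigma f(S_n)d-d_0\}\big\|^2\le C\int_O(\tilde f-1/\omega)^2\,d\pi+o_P(1).$$

*Proof.* Since $r=o(p)$, for every $\epsilon>0$ we have $a_{p-r+1}\le x_-+\epsilon$ with probability tending to one. So if the spectral measure $\sum_i(u_i^Tv)^2\delta_{a_i}$ of a vector $v$ converges to $\Pi$, then
$$\|U^Tv\|^2\le\Pi(O)+o_P(1). \tag{11}$$

First take $f=f_{\lambda_1}$ and $e=\Sigma f(S_n)d$. It suffices to argue along subsequences. The normalized trace in (8) is the Stieltjes transform of a measure dominated by a constant times the spectral distribution of $S_n$. Since this trace concentrates, we may assume that the measure has a deterministic limit.

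Equations (7)–(8) then show that $\sum_i(u_i^Te)(u_i^Td)\delta_{a_i}$ and $\sum_i(u_i^Te)^2\delta_{a_i}$ converge to measures $\Pi_{ed}$ and $\Pi_{ee}$ satisfying
$$\int\frac{d\Pi_{ed}}{x-z}=c(z)\int\frac{x\tilde f\,d\Pi_{dd}}{x-z},\qquad\int\frac{d\Pi_{ee}}{x-z}=c(z)\int\frac{x\tilde f\,d\Pi_{ed}}{x-z}+\int\frac{d\zeta}{x-z}.$$
Here $\zeta$ is dominated by a multiple of $F$, so $\zeta(O)=0$. The identities hold for $z<0$, and hence off $[0,L]$ by analyticity.

The function $c$ is real analytic to the left of $x_-$ and has a vertical limit at $x_-$. Stieltjes inversion therefore gives
$$d\Pi_{ed}=\omega\tilde f\,d\Pi_{dd},\qquad d\Pi_{ee}=\omega\tilde f\,d\Pi_{ed}\qquad\text{on }O.$$
Let $\phi(x)=\omega(\min\{x,x_-\})\tilde f(x)$. The spectral measure of $e-\phi(S_n)d$ converges to $\Pi_{ee}-2\phi\Pi_{ed}+\phi^2\Pi_{dd}$, which vanishes on $O$. By (11),
$$U^T\{\Sigma f(S_n)d-\phi(S_n)d\}\to0 .$$
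This conclusion is linear in $f$, so it holds throughout $\mathcal R$.

Independence gives $\|U^T(d-d_0)\|^2=O_P(r/n)$. Finally, apply (11) to $\{\phi(S_n)-I\}d$. The result follows because $d\Pi_{dd}=d\pi/x$ and $\omega^2/x$ is bounded on $O$. ∎

*Step 1: reduction to a deterministic quantity.* Fix $\lambda$ and define
$$f^\circ=\begin{cases}1/\omega&\text{on }O,\\ \theta_0f_\lambda&\text{on }O^c,\end{cases}\qquad\theta_0=\frac{\int_{O^c}f_\lambda\,d\pi_0}{\int_{O^c}f_\lambda^2\,d\pi}.$$
This function is bounded $\pi$-almost everywhere. By (10), $\int f^\circ f_\lambda\,d\pi=\int f_\lambda\,d\pi_0$.

Choose $f\in\mathcal R$ with $\|\tilde f-f^\circ\|_{L^2(\pi)}\le\epsilon$, and let $w^\circ=f(S_n)d$. Lemmas 1 and 4 give
$$|w_\lambda^T(\Sigma w^\circ-d_0)|+\|U^T(\Sigma w^\circ-d_0)\|\le C\epsilon+o_P(1).$$
By (10)–(11), $\|(I-UU^T)d\|$ is bounded away from zero, and hence so is $\|(I-UU^T)w_\lambda\|$. Thus every $w=aw_\lambda+Ub$ with $w^T\Sigma w=1$ has $|a|+\|b\|\le C$. Uniformly over these $w$,
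$$|w^Td_0|\le|w^T\Sigma w^\circ|+C\epsilon+o_P(1)\le\|f^\circ\|_{L^2(\pi)}+C\epsilon+o_P(1).$$
Since $\epsilon$ is arbitrary, $\sup_{V_\lambda}J\le J^\circ+o_P(1)$, where $J^\circ=\int(f^\circ)^2d\pi$.

*Step 2: comparison with RLDA.* In this step, set $\sigma=\alpha=\beta=\rho=1$ for $s>s_*$. By (6) and (9),
$$J^\circ=\int(1-\sigma)\,dD+\frac{(1-\gamma)(\int t\alpha\,dD)^2}{\int t^2\rho^2dD+\nu\gamma}.$$
Equivalently,
$$\Delta^2-J^\circ=\min_\theta\left[\int\Big(\sigma-2\theta t\alpha+\frac{\theta^2t^2\rho^2}{1-\gamma}\Big)dD+\frac{\theta^2\nu\gamma}{1-\gamma}\right].$$
By Lemma 2, the integrand is at least $\sigma\{1-2\theta t\beta+\theta^2t^2\beta^2/(1-\gamma)\}$. The expression in braces is nonnegative, and $\sigma\ge y$. Therefore
$$\Delta^2-J^\circ\ge y\left[\Delta^2-\frac{(1-\gamma)(\int\beta t\,dD)^2}{\int\beta^2t^2dD+\nu\gamma}\right]\ge y\{\Delta^2-J_{\rm R}(\lambda)\},$$
where the last inequality uses Lemma 3 and the monotonicity of $\beta$. Together with (3), this proves the theorem for fixed $\lambda$.

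*Step 3: uniformity.* With $\vartheta=\lambda/(1+\lambda)$,
$$(1+\lambda)w_\lambda=\{(1-\vartheta)S_n+\vartheta I\}^{-1}d .$$
With probability tending to one, this vector is uniformly Lipschitz in $\vartheta\in[0,1]$, and its distance from the range of $U$ is bounded below. Hence $J(w_\lambda)$ and $\sup_{V_\lambda}J$ are uniformly Lipschitz in $\vartheta$. A finite grid completes the proof, and also shows that (3) holds uniformly in $\lambda$. ∎

### Proof of Corollary 1

Solving the first inequality of (5) gives
$$(1-y)\Delta^2\le\frac{J_{\rm R}+\sqrt{J_{\rm R}^2+4\tau(1-y)J_{\rm R}}}2\le J_{\rm R}+\frac12\sqrt{\nu J_{\rm R}}. \tag{12}$$
Theorem 1 bounds $J(w)$ by $(1-y)\Delta^2+yJ_{\rm R}+o_P(1)$, which proves the first claim.

For balanced classes, put $J_{\rm R}=4z^2$ and $y=(1+v)/2$. Then
$$E(4z^2)=4z^2+2vz^2+2z\sqrt{z^2+1-v^2}.$$
This is concave in $v\in[-1,1]$ and is maximized at $v=\min(1,z)$, where it equals $4h(z)^2$. ∎

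### Proof of Theorem 2

Let $\phi_j$ be a smooth function equal to one near $\psi_j$, with sufficiently small support. By (R3), with probability tending to one, $w_{\lambda,k}=f(S_n)d$ for
$$f=f_\lambda+\sum_j(k_j-1)\phi_jf_\lambda .$$
Since $\phi_j$ vanishes near $\operatorname{supp}\xi$, the transform of $\phi_jf_\lambda$ is $c\,\phi_jf_\lambda$. Also $c(\psi_j)=s_j/\psi_j$.

Near $\psi_j$, the measures $\pi_0$ and $\pi$ consist of a single atom. By (R2) and the residue of $1/(s_j-\omega(z))$, its masses are $D_js_j\psi'(s_j)$ and $D_js_j^2\psi'(s_j)$. Thus, $\pi$-almost everywhere, $(\lambda/\kappa)\tilde f$ equals $m_jf_\lambda$ at $\psi_j$ and $f_\lambda$ elsewhere. Lemma 1 and (6) give
$$d_0^Tw_{\lambda,k}\to\frac\kappa\lambda A,\qquad w_{\lambda,k}^T\Sigma w_{\lambda,k}\to\frac{\kappa^2}{\lambda^2}B .$$

The sample means are independent of $S_n$, and a bounded perturbation of fixed rank does not affect normalized traces. Hence
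$$(\mu_1+\mu_2-\bar x_1-\bar x_2)^Tw_{\lambda,k}\to(y_2-y_1)\frac\kappa\lambda\int t\,dH .$$
Substituting these limits into the two Gaussian error probabilities finishes the proof. ∎

### Proof of Theorem 3

*Step 1: a second RLDA rule.* We compare $w_{\lambda,k}$ with RLDA at $\kappa_1=g\kappa$. Its weight function is $t_1=t/(g+t-gt)$, and we put $\gamma_1=y\int t_1^2dH$. Then
$$t(1-t_1)\le gt_1<t. \tag{13}$$
In particular, $\kappa_1$ is admissible and $\gamma\ge g^2\gamma_1$.

Under the probability measure $y\,t\,dH/g$, put $X=\sqrt{gt}\in[0,1]$. Then $\gamma=\mathbb EX^2$. Since $g+t-gt\ge X(2-X)$, we also have $\gamma_1\le\mathbb E(2-X)^{-2}$. On $[0,1]$,
$$1-(2-x)^{-2}\ge\tfrac23(1-x^2),$$
because this reduces to $1-3x+6x^2-2x^3\ge0$, and that polynomial is at least $1-3x+4x^2>0$. Hence $1-\gamma\le\frac32(1-\gamma_1)$.

Define $I_1=(\int t_1dD)^2/(\int t_1^2dD+\nu\gamma_1)$. By (3) and $t_1^2\le t_1$,
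$$(1-\gamma)I_1\le\tfrac32J_{\rm R},\qquad\int t_1^2\,dD\le\int t_1\,dD\le I_1+\sqrt{\nu I_1}. \tag{14}$$

*Step 2: the small spikes.* Let $A_0,B_0$ be the values of $A,B$ when $m_j=0$ on $\mathbb S$. On small spikes, $\psi'\le1-y$. Cauchy–Schwarz and (12) give
$$J(\lambda,k)\le\frac{A_0^2}{B_0}+\sum_{j\in\mathbb S}D_j\psi'(s_j)\le\frac{A_0^2}{B_0}+J_{\rm R}+\frac12\sqrt{\nu J_{\rm R}}. \tag{15}$$
By (9),
$$A_0=\int P\,dD,\qquad B_0=\frac{\int Q^2dD+\nu\gamma}{1-\gamma}.$$
Here $P=Q=t$ away from the spikes, while at a spike
$$P=t\{\alpha+m_j(1-\alpha)\},\qquad Q=t\{\rho^2+m_j^2(1-\rho^2)\}^{1/2}.$$
The quantities $P$ and $Q^2/(1-\gamma)$ are the first two moments of one function under $K_s$. Therefore $P^2\le Q^2/(1-\gamma)$.

Let $\bar\alpha=\alpha$ on the small spikes and $\bar\alpha=1$ elsewhere. By Lemma 2, $\bar\alpha$ is nondecreasing on $\operatorname{supp}D$, and away from the large spikes
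$$0\le P=\bar\alpha t\le Q. \tag{16}$$

*Step 3: the large spikes.* Let $s=s_j$ be a large spike and put $u=\kappa/s$. Then $t(s)=1/(1+u)$ and $t_1(s)=1/(1+ug)$. For $v\in\operatorname{supp}H$ we have $v/(s-v)\ge u\,t(v)$. Consequently,
$$\sigma\ge u^2\gamma,\qquad\eta\le-u\gamma,\qquad\psi(s)/s\ge1+ug .$$
We draw three conclusions.

(a) Since $\gamma\le g$ and $g^2\le y\gamma$, every real $k_j$ satisfies
$$Q\ge t\rho\ge\frac{\sqrt\gamma}{1+u\gamma}\ge\frac{gt_1}{\sqrt y}.$$

(b) If $k_j\ge0$, then $m_j\ge1-(1-g)/(1+ug)=gt_1/t$. Thus $Q\ge t\min(1,m_j)\ge gt_1$.

(c) If $0\le k_j\le1$, then $0\le m_j\le1$. Since $\eta\le0$, we have $0\le\alpha\le\rho^2\le1$. Hence $Q^2\ge t^2\{\alpha+m_j^2(1-\alpha)\}\ge P^2$, and $0\le P\le\min(t,Q)$.

*Step 4: the upper bounds.* Put $\Lambda=1$ in parts 1 and 2, and $\Lambda=\sqrt{1+y}$ in part 3. By (13), (16), (a) and (b), $Q\ge g\bar\alpha t_1/\Lambda$ on $\operatorname{supp}D$. Therefore
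$$(1-\gamma)B_0\ge\frac{g^2}{\Lambda^2}\Big(\int\bar\alpha^2t_1^2\,dD+\nu\gamma_1\Big).$$

Let $W=\operatorname{supp}D$ in part 1. In parts 2 and 3, remove the large spikes from $W$. On $W$ we have $0\le P\le\min(\bar\alpha t,Q)$, so (13) gives
$$P=P(1-t_1)+Pt_1\le g\bar\alpha t_1+Qt_1 .$$
Apply Lemma 3 to the first term and Cauchy–Schwarz to the second. With (14), this yields
$$\frac{\int_WP\,dD}{\sqrt{B_0}}\le\Lambda\sqrt{\tfrac32J_{\rm R}}+\Big(\tfrac32J_{\rm R}+\sqrt{\tfrac32\nu J_{\rm R}}\Big)^{1/2}. \tag{17}$$
In part 1, it follows that $A_0^2/B_0\le6J_{\rm R}+\sqrt{6\nu J_{\rm R}}$. Since $\sqrt6+\frac12<3$, (15) proves part 1.

For parts 2 and 3, put $D_+=\sum_{j\in\mathbb L}D_j$. By Cauchy–Schwarz, the large spikes contribute at most $\sqrt{D_+}$ to $|A_0|/\sqrt{B_0}$.

To bound $D_+$, take $\kappa_2=y\int s\,dH$. It is admissible, and $\gamma_2\le1/4$ because $t_2(s)^2\le s/(4\kappa_2)$. A large spike satisfies $1>\sigma\ge\kappa_2^2/(ys^2)$, so $t_2(s)\ge1/(1+\sqrt y)$. Formula (3) and $t_2^2\le t_2$ now give
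$$D_+\le(1+\sqrt y)\int t_2\,dD\le(1+\sqrt y)\Big(\tfrac43J_{\rm R}+\sqrt{\nu J_{\rm R}/3}\Big).$$
Together with (15) and (17), this proves parts 2 and 3.

*Step 5: the matching examples.* The claim about the number 2 follows from Example 2 with balanced classes. Indeed, $E(J)/J\to1+y$ as $J\to\infty$, and $y$ may approach $1$.

For parts 2 and 3 with $y<1$, RLDA itself with a strong signal attains the bounds up to an absolute factor. So let $y>1$ and $H=\delta_1$, in which case $\kappa>y-1$. Take a large spike $s_1>y$ and
$$D=D_1\delta_{s_1}+D_0\delta_{s_0},\qquad s_0<s_1.$$
The ratio $t(s_0)/t(s_1)$ decreases in $\kappa$, so it is at most $x=2s_0/(s_0+y-1)$. By (3),
$$J_{\rm R}\le(D_1+xD_0)^2/D_1 .$$

For part 2, let $s_0=1+\sqrt{2y}$ be a second spike, and let $D_1=3D_0/\sqrt y$. Then $x\le3/\sqrt y$ and $J_{\rm R}\le12D_0/\sqrt y$. As the multiplier of $s_0$ tends to $+\infty$,
$$J(\lambda,k)\to D_0\psi'(s_0)=D_0/2.$$
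The choice $D_0=y^{1/4}$ gives the model in the remark after Theorem 3.

For part 3, let $s_0=1$ and $D_1=D_0/y$. Then $J_{\rm R}\le9D_0/y$. Choose $k_1$ so that $m_1=0$. As $s_1\to\infty$ with $\kappa$ fixed, $\alpha(s_1)\to0$ and $\rho(s_1)^2\to\gamma$. Hence
$$J(\lambda,k)\to\frac{(1-\gamma)D_0^2}{2D_0+\tau},$$
and $\gamma\to0$ as $\kappa\to\infty$.

Finally let $D_0\to\infty$. The supremum of $J(\lambda,k)/\bar J$ is at least $\sqrt y/24$ in part 2 and at least $y/18$ in part 3. ∎

## References

Agler, J. and McCarthy, J. E. (2002). *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society.

Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27.

Bai, Z. D. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* 106.

Chang, W., Ahn, J. and Jung, S. (2021). Double data piling leads to perfect classification. *Electron. J. Stat.* 15.

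Dhillon, P. S., Foster, D. P., Kakade, S. M. and Ungar, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. *J. Mach. Learn. Res.* 14.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46.

Friedman, J. H. (1989). Regularized discriminant analysis. *J. Amer. Statist. Assoc.* 84.

Hachem, W., Loubaton, P., Najim, J. and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 49.

Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Li, H., Luo, W., Bai, Z., Zhou, H. and Pu, Z. (2025). Spectrally-corrected and regularized linear discriminant analysis for spiked covariance model. arXiv:2210.03859.

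Lolas, P. (2020). Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.

Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Serdobolskii, V. I. (2008). *Multiparametric Statistics*. Elsevier.

Sifaou, H., Kammoun, A. and Alouini, M.-S. (2020). High-dimensional linear discriminant analysis classifier for spiked covariance model. *J. Mach. Learn. Res.* 21.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.

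Stark, T., Köstenberger, G. and Dörnemann, N. (2026). Beyond weak convergence of signed spectral measures: eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836.

Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. *Electron. J. Stat.* 12.

Zhang, Y., Pu, Z., Yan, L. and Hu, J. (2025). Structural effect and spectral enhancement of high-dimensional regularized linear discriminant analysis. arXiv:2507.16682.
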